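# Baseline and Current Covariates in Time-varying Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A longitudinal regression often contains both the baseline value $X(0)$ and the current value $X(t)$ of a covariate. In a time-varying additive model the two coincide at $t=0$, and the existing theory breaks down. We determine what can be estimated near this instant, for components with two bounded derivatives and designs in which $X(t)-X(0)$ is regularly spread on the scale $t^H$, $0<H\le1$. At $t=0$ the oracle property for the baseline effect is attainable, uniformly over the model, if and only if $H<1/2$. With unrestricted within-subject correlation, this threshold is the same for every number of visits per subject. We also find the pointwise minimax rate. For sparsely observed stationary reflecting diffusions, which lie on the threshold, we obtain the efficient limiting covariance. Finally, for a wrapped fractional Brownian covariate with $H<1$, smooth backfitting with its usual bandwidth fails to have the oracle property at baseline, even when another estimator has it. With a small drift it also misses the minimax rate by a power of the sample size.

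**Key Words:** Concurvity, oracle property, minimax rate, smooth backfitting, Hurst exponent, longitudinal data.

## 1 Introduction

Zhang, Park and Wang (2012), cited below as ZPW, relate a longitudinal response to $d$ covariate processes through
$$E(Y(t)\mid \mathbf Z(t))=\mu_0(t)+\sum_{k=1}^d\mu_k(t,Z_k(t)).\tag{1}$$
They extend the smooth backfitting of Mammen et al. (1999) to this model and establish the oracle property: each component is estimated as well as if the others were known. A key step is that the angles between the component spaces stay away from zero as $t$ varies. This comes from a joint density bounded above and below.

A standard way to separate cross-sectional from longitudinal effects is to enter a covariate twice (Diggle et al. (2002)). In (1) this means
$$Z_1(t)=X(0),\qquad Z_2(t)=X(t).\tag{2}$$
The angle now closes at $t=0$. Observations at that time identify only $\mu_1+\mu_2$, but continuity in time identifies both terms. How accurately can they be separated, and can the oracle property survive?

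The answer depends on the size $\varepsilon(t)$ of $X(t)-X(0)$. Consider the subjects seen in $[0,b]$. A bump of width $b$ in $\mu_1$ affects a fraction $b$ of them. Moving a smooth function from $\mu_2$ to $\mu_1$ affects all of them, but only by an amount of order $\varepsilon(b)$. This suggests comparing $b$ with $\varepsilon(b)^2$, which makes Brownian motion the critical case. Under the design conditions of Section 2, we prove that this comparison determines both the minimax rate and the attainability of the oracle property. We also show by example that smooth backfitting does not attain these limits.

Near-dependence between additive terms is the concurvity of Buja et al. (1989). The closest earlier work has no time index. Jiang, Fan and Fan (2010) let two covariates approach each other as the sample grows, and recover a component by integrating an estimated derivative. Wahl (2014) bounds the $L^2$ risk in terms of a minimal angle and a Hilbert–Schmidt norm. In example (4) below, his variance remainder has a factor of order $\varepsilon^{-3}$, whereas the threshold requires the order $\varepsilon^{-2}$. Jochmans and Weidner (2019) express the variance of two-way fixed effects through a graph Laplacian, a discrete counterpart of the Green function in Theorem 3.

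Gaïffas (2005) treats a design density that vanishes or explodes at one point, without a separation problem. Hu et al. (2020) give sparse-to-dense theory for a related dynamic model. The recent additive minimax theory of Ferrere et al. (2026) assumes a joint density bounded above and below. We know of no previous treatment of concurvity confined to one instant. The idea of following an undersmoothed fit by a second smoother is taken from Horowitz et al. (2006) and Wang and Yang (2007).

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 concerns bandwidths and Section 5 discusses limitations. The assumptions and proofs are collected in the Appendix.

## 2 Methodology

### 2.1 Model

Each of $n$ subjects is seen at $N=N_n\ge1$ independent random times $T_{ij}\in[0,1]$ with density $p_T$. The covariates $\mathbf Z_{ij}=\mathbf Z_i(T_{ij})\in[0,1]^d$ satisfy (2), with $d\ge2$ fixed, and
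$$Y_{ij}=\mu_0(T_{ij})+\sum_{k=1}^d\mu_k(T_{ij},Z_{ijk})+\delta_{ij},\qquad \delta_{ij}=w_i(T_{ij})+e_{ij}.\tag{3}$$
The pairs $(\mathbf Z_i,w_i)$ are i.i.d. The $e_{ij}$ are i.i.d., centred and independent of everything else. Let $\mathcal D$ be the class of error laws with
$$E(w(t)\mid\mathbf Z(t))=0,\qquad E(w(t)^2\mid\mathbf Z(t))+Ee^2\le\sigma^2 .$$
No restriction is placed on within-subject correlation.

Let $\mathcal F(L)$ consist of the tuples $\mu=(\mu_0,\dots,\mu_d)$ of $C^2$ functions whose derivatives of order at most two are bounded by $L$, and which satisfy $\int_0^1\mu_k(t,x)\,dx=0$ for $k\ge1$. This centring is that of ZPW when the marginals are uniform. Otherwise the two versions of $\mu_k$ differ by a function of $t$.

The design assumptions (A1)–(A4) say that $X$ moves by about $\varepsilon(t)$ up to time $t$, and that $\mathbf Z(t)$ has a density of order $1/\varepsilon(t)$ on a strip $|z_1-z_2|\le c\varepsilon(t)$. An example with $\varepsilon(t)=t^H$ is
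$$X(t)=X(0)+B_H(t)+vt^H \pmod 1,\tag{4}$$
where $X(0)$ is uniform and $B_H$ is an independent fractional Brownian motion. One may reflect at the endpoints instead of wrapping. The case $H=1$ is a random intercept and slope.

The number of subjects seen in a window of length $b$ is of order
$$m(b)=n\min(1,Nb).$$
Define $h$ by $m(h)h^5=1$, so that $h=\max\{(nN)^{-1/6},n^{-1/5}\}$. Write $K_h=K(\cdot/h)/h$ for a kernel $K$. Let $S(y)$ be the local linear smoother at $(t,z)$ of values $y_{ij}$ against $(T_{ij},Z_{ij1})$, with both bandwidths equal to $h$. The *oracle estimator* is
$$\hat\mu_1^{\rm or}(t,z)=S\Big(Y-\mu_0-\sum_{k\ge2}\mu_k\Big).$$
Its error is $O_p(h^2)$. The proof of Theorem 1 shows that this rate cannot be improved over $\mathcal F(L)\times\mathcal D$, even when the other components are known.

### 2.2 Estimation

#### 2.2.1 Pilot fit

Let $J$ be a time interval of length $b$. From each subject seen in $J$, retain the visit in $J$ with the smallest index. Put uniform grids on $J$ and on $[0,1]$, with mesh between $\ell/2$ and $\ell=m(b)^{-3/10}$. Let $\mathcal S$ consist of the functions
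$$f=f_0(s)+\sum_{k=1}^d f_k(s,z_k),\qquad \int_0^1 f_k(s,x)\,dx=0,$$
with $f_0$ a linear spline and each $f_k$ a bilinear spline on these grids. Let $\hat f$ be the least squares fit in $\mathcal S$ to the retained data.

To estimate at times $s\in[t_0,t_0+b]$, take $J=[t_0+b,t_0+2b]$ and extrapolate backwards:
$$\tilde\mu_k(s,x)=\int_J\kappa_s(y)\hat f_k(y,x)\,dy .\tag{5}$$
Here $\kappa_s$ is the linear function satisfying $\int_J\kappa_s r=r(s)$ for every linear $r$. The same formula defines $\tilde\mu_0$.

#### 2.2.2 Final estimators

The *direct estimator* takes $t_0=t$ and returns $\int q(x)\tilde\mu_1(t,x)\,dx$, truncated to $[-L,L]$. Here $q$ is the analogous linear weight that reproduces the value at $z$, supported on an interval in $[0,1]$ of length $b$ containing $z$.

The *two-step estimator* covers the time window of $S$ by consecutive intervals of length $b=\eta h$, and computes (5) on each. It returns $S(Y-\tilde\mu_0-\sum_{k\ge2}\tilde\mu_k)$. The subjects are split into two halves, and the residuals of each half use pilots computed from the other half.

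## 3 Asymptotic Properties

For $0\le t\le1/2$ and large $n$, let $b_t$ be the unique solution of
$$m(b)\,b^4=\frac1b+\frac1{\varepsilon(t+b)^2}.\tag{6}$$

**Theorem 1.** *Under (A1)–(A4), as $n\to\infty$,*
$$\inf_{\hat\mu_1}\ \sup_{\mathcal F(L)\times\mathcal D}E\{\hat\mu_1(t,z)-\mu_1(t,z)\}^2\asymp b_t^4,$$
*uniformly in $N\ge1$, $t\in[0,1/2]$ and $z\in[0,1]$. The direct estimator with $b=b_t$ attains this rate. When $Nb_t\le1$, the lower bound already holds for i.i.d. Gaussian errors.*

For $\varepsilon(t)=t^H$, the minimax risk at baseline is therefore
$$b_0^4\asymp\begin{cases}(nN)^{-2/3}+n^{-4/5},&H\le1/2,\\ (nN)^{-4/(5+2H)}+n^{-2/(2+H)},&H>1/2.\end{cases}$$
The first line is the oracle rate $h^4$. The second is worse by a power of $n$, whatever $N$ is.

We say that an estimator has the *oracle property* at $(t_n,z)$ if, for every $x>0$,
$$\sup_{\mathcal F(L)\times\mathcal D}P\big(|\hat\mu_1(t_n,z)-\hat\mu_1^{\rm or}(t_n,z)|>xh^2\big)\to0 .$$

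**Theorem 2.** *Assume (A1)–(A5). Let $z\in[0,1]$ and $t_n\in[0,1/2]$, and let $N_n$ be arbitrary. An estimator with the oracle property at $(t_n,z)$ exists if and only if*
$$\zeta_n=h/\varepsilon(t_n+h)^2\to0 .$$
*In that case the two-step estimator with $\eta=\zeta_n^{1/7}$ has it.*

Let $\varepsilon(t)=t^H$. If $H<1/2$, the oracle property is attainable throughout $[0,1/2]$, including the instant of exact concurvity. If $H\ge1/2$, it is attainable exactly when $t_n/h^{1/(2H)}\to\infty$. For a random slope and fixed $N$, the excluded layer has width of order $n^{-1/12}$.

At $H=1/2$ the oracle rate is attainable at baseline but the oracle property is not. The next theorem measures the difference. Let $X$ be the stationary reflecting diffusion on $[0,1]$ with invariant density $p$ and generator $\mathcal Lg=(apg')'/(2p)$, where $a$ and $p$ are smooth and positive. Fix $z_1,z_2\in(0,1)$ and define the Green function values
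$$G_{kl}=\int_0^1\frac{(x-1\{x>z_k\})(x-1\{x>z_l\})}{a(x)p(x)}\,dx .$$
Let $\kappa$ be bounded, with compact support in $[0,\infty)$, $\int\kappa=1$ and $\int u\kappa(u)\,du=0$. Put
$$\bar\mu_k=\iint\kappa(u)K(x)\mu_k(hu,z_k+hx)\,du\,dx .$$
This is $\mu_k(0,z_k)$ plus the bias of an oracle smoother with kernels $\kappa$ and $K$. Finally, let
$$\Sigma=\frac{\sigma^2}{p_T(0)}\left[\int\!\kappa^2\!\int\! K^2\begin{pmatrix}1/p(z_1)&0\\0&1/p(z_2)\end{pmatrix}+\int\frac{\kappa^2(u)}u\,du\begin{pmatrix}G_{11}&-G_{12}\\-G_{12}&G_{22}\end{pmatrix}\right].$$

**Theorem 3.** *Let $d=2$, let $N$ be fixed and let $X$ be this diffusion. Assume (A1) and (A5), with $p_T$ continuous at $0$.*

*(i) Let $\kappa$ be supported in $[\alpha,\beta]$ with $\alpha>0$. Suppose that the errors have conditional variance $\sigma^2$ and bounded conditional third absolute moment given $(T_{ij},\mathbf Z_{ij})$. Let $\hat\mu_k$ be $\bar\mu_k$ with $\mu_k$ replaced by the pilot $\hat f_k$ on $J=[\alpha h,\beta h]$. Then, for $\mu\in\mathcal F(L)$,*
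$$(nN)^{1/3}(\hat\mu_1-\bar\mu_1,\ \hat\mu_2-\bar\mu_2)^\top\xrightarrow{d}N(0,\Sigma).$$

*(ii) For every $\kappa$, under i.i.d. $N(0,\sigma^2)$ errors,*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\theta}\sup_{\mathcal F(L)}(nN)^{2/3}E(\hat\theta-\bar\mu_1)^2\ge\Sigma_{11}.$$

The first term of $\Sigma$ is the oracle covariance. The second couples the two components and depends on the diffusion over its whole range. For the usual local linear boundary kernel, $\kappa(0)\neq0$ and hence $\Sigma_{11}=\infty$.

One might expect smooth backfitting to have the oracle property whenever Theorem 2 permits it. It does not.

**Theorem 4.** *Let $d=2$, let $N$ be fixed, let the $T_{ij}$ be uniform, and let $X$ be given by (4) with $0<H<1$. Assume (A5). Consider ZPW's smooth backfitting estimator of $\mu_1(0,\cdot)$, with all bandwidths equal to $h$, recentred to integrate to zero. Let $\Delta$ be the change in this estimator when $t^2\cos2\pi z_2$ is added to $\mu_2$. The following limits hold in $L^2[0,1]$, in probability.*

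*(i) If $v=0$, then $h^{-2}\Delta(z)\to c_0\cos2\pi z$ with $c_0>0$.*

*(ii) If $v\ne0$ is sufficiently small, then $h^{H-2}\Delta(z)\to c_v\sin2\pi z$ with $c_v\ne0$.*

The addition changes neither $\mu_1$ nor its oracle estimator. A small multiple of it lies in $\mathcal F(L)$ and has a proportional effect. Along a subsequence the limits hold at almost every $z$, so the oracle property fails at almost every $z$ in both cases. In case (ii), the worst-case mean squared error at baseline, integrated over $z$, is at least of order $n^{-(2-H)/3}$. This exceeds the rate of Theorem 1 by a power of $n$.

The cause is the local linear fit in time. It weights the sum and the difference of the components differently within the window, so they acquire different biases. With a drift, unfitted curvature of the sum is also mistaken for an effect of $X(t)-X(0)$ and is magnified by $h^{-H}$. The fine time grid of the pilot prevents this.

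## 4 Bandwidth Choice

The rate-optimal bandwidth $b_t$ grows as $t$ approaches baseline. For $\varepsilon(t)=t^H$ and fixed $N$,
$$b_t\asymp n^{-1/6}+\min\{(nt^{2H})^{-1/5},\,n^{-1/(5+2H)}\}.$$
The loss near baseline does not affect the order of the integrated risk. Indeed, $b_t\ge h$ and $\varepsilon(t)\ge t$, so (6) gives
$$\int_0^{1/2}b_t^4\,dt\le\int_0^{1/2}\{h^4+h^5(t+h)^{-2}\}\,dt\le2h^4 .$$
An integrated risk of oracle order is therefore no guarantee of oracle accuracy near baseline.

## 5 Discussion and Conclusion

When a covariate enters model (1) at baseline and currently, the roughness of its paths decides whether separating the two effects has a first-order cost. The threshold is Brownian roughness, for sparse and dense sampling alike.

The impossibility statements are uniform over $\mathcal F(L)$, and do not exclude better behaviour at smoother functions. For dense sampling, the lower bounds use an error process that depends on the covariate path, as $\mathcal D$ permits. Narrower error models may allow faster rates. The tuning constants depend on $\varepsilon$, and we have not studied their data-driven choice. Theorem 4 concerns one family of designs and the bandwidth order used by ZPW.

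## 6 Appendix

### 6.1 Assumptions and Basic Lemmas

Positive constants $c,C$ may change from line to line. They do not depend on $n,N,t,z$, on $\mu\in\mathcal F(L)$ or on the error law in $\mathcal D$.

**(A1)** The $T_{ij}$ are i.i.d., independent of the processes and measurement errors, and $c\le p_T\le C$.

**(A2)** The function $\varepsilon$ is continuous and nondecreasing, $\varepsilon(0)=0$, $\varepsilon(1)=1$, and $\varepsilon(t)/t$ is nonincreasing.

**(A3)** For $t>0$, $\mathbf Z(t)$ has a density $p(\mathbf z|t)\le C/\varepsilon(t)$ on $[0,1]^d$, and $p(\mathbf z|t)\ge c/\varepsilon(t)$ whenever $|z_1-z_2|\le c\varepsilon(t)$. The density of $X(0)$ lies between $c$ and $C$.

**(A4)** The paths of $X$ are continuous modulo one. With $|\cdot|_\circ$ denoting distance to the nearest integer,
$$E\Big(\sup_{s\le t}|X(s)-X(0)|_\circ^2\ \Big|\ X(0)\Big)\le C\varepsilon(t)^2 .$$

**(A5)** The kernel $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere.

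By (A2), $\varepsilon(\eta t)\ge\eta\varepsilon(t)$ for $\eta\le1$, and $\varepsilon(t)\ge t$. Example (4) satisfies (A3) and (A4) by the Gaussian density formula and self-similarity. The diffusion of Theorem 3 satisfies them with $\varepsilon(t)=\sqrt t$, and with the ordinary distance in (A4). To see this, extend $a$ and $p$ evenly and periodically. Then use the two-sided Gaussian heat kernel bounds of Aronson (1967) for (A3), and Doob's inequality for (A4).

The first lemma shows that the ill-conditioned part of a component is bounded, and so cannot concentrate near a point.

**Lemma 1.** *Let $0<\epsilon\le1$ and $f=f_0+\sum_kf_k(z_k)$, with $f_0$ constant and $\int f_k=0$. Put*
$$[f]^2=\epsilon^{-1}\int_{|z_1-z_2|\le\epsilon}f^2\,d\mathbf z .$$
*Then $|f_0|\le C[f]$, and $f_k=g_k+r_k$ with $\|g_k\|_\infty\le C[f]/\epsilon$ and $\|r_k\|_2\le C[f]$.*

*Proof.* Divide $[0,1]$ into $R=\lceil2/\epsilon\rceil$ equal intervals $I_l$. Let $\alpha_l,\beta_l$ be the means of $f_1,f_2$ on $I_l$, and let $V_l$ be the sum of their variances there. The boxes with $(z_1,z_2)\in I_l\times I_l$ or $I_l\times I_{l+1}$ lie in the strip. Integrating over them gives
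$$\frac1R\sum_l\{(f_0+\alpha_l+\beta_l)^2+V_l\}+\frac1R\sum_{l<R}(f_0+\alpha_l+\beta_{l+1})^2+\sum_{k\ge3}\|f_k\|_2^2\le C[f]^2 .$$
Since $\sum\alpha_l=\sum\beta_l=0$, we get $|f_0|\le C[f]$. Also $\sum(\beta_{l+1}-\beta_l)^2\le CR[f]^2$, so
$$\max_l|\beta_l|\le\sum_l|\beta_{l+1}-\beta_l|\le CR[f].$$
Take $g_2=\beta_l$ on $I_l$, $g_1=-g_2$, and $g_k=0$ for $k\ge3$. The first display then bounds each $r_k$. ∎

Write $\|f\|_s^2=Ef(s,\mathbf Z(s))^2$. By (A3) and Lemma 1, for every $q\in L^2[0,1]$,
$$\Big|\int qf_k(s,\cdot)\Big|\le C\Big(\|q\|_2+\frac{\|q\|_1}{\varepsilon(s)}\Big)\|f\|_s,\qquad \|f_k(s,\cdot)\|_2\le\frac{C\|f\|_s}{\varepsilon(s)},\qquad |f_0(s)|\le C\|f\|_s .\tag{7}$$

Let $\|f\|_J^2$ be the average of $\|f\|_s^2$ under the law of $T$ given $T\in J$. For a linear functional $\lambda$ on $\mathcal S$, put
$$V(\lambda)=\sup_{f\in\mathcal S}\lambda(f)^2/\|f\|_J^2 .$$
Let $\mu^*\in\mathcal S$ be the recentred spline interpolant of $\mu$. Each of its components has uniform error $O(\ell^2)$ on $J$.

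**Lemma 2.** *Suppose that $b\to0$, $\min J\ge cb$ and $m=m(b)\ge b^{-4}$. Let the pilot use at least $n/3$ subjects, of whom $M$ are retained. There is an event $\mathcal E$, determined by the retained design, with $P(\mathcal E^c)=O(1/m)$, on which*
$$\lambda(\hat f)-\lambda(\mu^*)=\sum_i\omega_i\delta_i+R_\lambda .$$
*The weights $\omega_i$ depend only on that design, and uniformly in $\lambda$,*
$$\sum\omega_i^2=(1+o(1))\frac{V(\lambda)}{EM},\qquad \max_i\omega_i^2+R_\lambda^2=o(1)\sum\omega_i^2 .$$
*Moreover $EM\asymp m$, and $V(\lambda)\le Cm^{17/20}$ when $\lambda$ evaluates one component at one point.*

*Proof.* The variable $M$ is binomial with mean of order $m$. Given the set of retained subjects, their observations are i.i.d., with design norm $\|\cdot\|_J$.

Since $\ell\le b$, the grid has $D\le Cb/\ell^2$ cells. The squared supremum of a spline is at most $CD$ times its mean square. Hence (7) and $\varepsilon(s)\ge cb$ on $J$ give, for all $k$,
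$$\|f_k\|_\infty^2\le Cb^{-1}\ell^{-2}\|f\|_J^2\le Cm^{17/20}\|f\|_J^2 .\tag{8}$$

We use the matrix Chernoff inequality (Tropp (2012)). For $M$ i.i.d. isotropic vectors in $\mathbb R^r$ of squared length at most $B$, the empirical second moment matrix differs from the identity by more than $\tau\in(0,1)$ with probability at most $2r\exp(-\tau^2M/3B)$.

Take $\tau=m^{-1/20}$, and let $\|\cdot\|_M$ be the empirical norm. Let $\mathcal E$ be the event that $M/EM$ and all ratios $\|f\|_M^2/\|f\|_J^2$, $f\in\mathcal S$, lie within $\tau$ of one. By (8), $P(\mathcal E^c)\le Cm\exp(-cm^{1/20})$.

On $\mathcal E$, let $f_\lambda\in\mathcal S$ represent $\lambda$ in the empirical inner product, and put $\omega_i=f_\lambda(T_i,\mathbf Z_i)/M$. Then $\lambda(\hat f)=\sum\omega_iY_i$ and
$$\sum\omega_i^2=M^{-1}\sup_{f\in\mathcal S}\lambda(f)^2/\|f\|_M^2 .$$
By (8), $\max\omega_i^2\le Cm^{-3/20}\sum\omega_i^2$. Finally $R_\lambda=\sum\omega_i(\mu-\mu^*)(T_i,\mathbf Z_i)$, so $R_\lambda^2\le CM\ell^4\sum\omega_i^2\le Cm^{-1/5}\sum\omega_i^2$. ∎

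Given the retained design, the retained errors are independent and centred, with variances at most $\sigma^2$. In (5) we have $|\kappa_s|\le C/b$, and the extrapolation bias is $O(b^2)$. Thus (7) and Lemma 2 give
$$E\Big[1_{\mathcal E}\Big(\int q\,(\tilde\mu_k-\mu_k)(s,\cdot)\Big)^2\Big]\le C\Big\{\|q\|_1^2\Big(b^4+\frac1{m\,\varepsilon(t_0+b)^2}\Big)+\frac{\|q\|_2^2}m\Big\},\tag{9}$$
$$\sup_{s,x}E\big[1_{\mathcal E}(\tilde\mu_k-\mu_k)^2(s,x)\big]\le C(b^4+m^{-3/20}).\tag{10}$$
Both bounds include $k=0$, with $\mu_0$ regarded as constant in $x$.

### 6.2 Proof of Theorem 1

Let $b=b_t$. Equation (6) gives $m(b)\ge b^{-5}$ and $b\le(2/n)^{1/7}$, so Lemma 2 applies.

*Upper bound.* The weight $q$ of the direct estimator has $\|q\|_1\le C$, $\|q\|_2^2\le C/b$ and smoothing bias $O(b^2)$. By (9) and (6), the risk on $\mathcal E$ is $O(b^4)$. Because of the truncation, the risk on $\mathcal E^c$ is $O(1/m)=O(b^4)$.

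*Lower bound.* Let $f$ be an additive function that vanishes for $|s-t|>2b$, and put $F=\sup_s|f(s,\mathbf Z(s))|$. We claim that, for some error law in $\mathcal D$, the Kullback–Leibler divergence between the models with means $f$ and $0$ satisfies
$$\mathrm{KL}\le Cm(b)\,EF^2 .\tag{11}$$
If $Nb\le1$, use i.i.d. $N(0,\sigma^2)$ errors. Then $\mathrm{KL}=nN\,Ef(T,\mathbf Z(T))^2/(2\sigma^2)\le CnNb\,EF^2$.

Otherwise take $e_{ij}=0$ and $w_i(s)=\xi_if(s,\mathbf Z_i(s))/F_i$, where the $\xi_i$ are independent $N(0,\sigma^2)$ variables and $0/0=0$. Changing the mean from $0$ to $f$ amounts to shifting $\xi_i$ by $F_i$. By data processing, $\mathrm{KL}\le nEF^2/(2\sigma^2)$. This proves (11).

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. We use two alternatives.

(a) Let all components vanish except
$$\mu_1(s,x)=\gamma b^2\phi\Big(\frac{s-t}b\Big)\Big\{\phi\Big(\frac{x-z}b\Big)-c'\phi\Big(\frac{x-z'}b\Big)\Big\}.$$
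Here $z'=z\pm4b$ is chosen towards the middle of $[0,1]$, and $c'\le1$ makes the integral zero. Then $EF^2\le C\gamma^2b^5$.

(b) With $g(x)=\cos2\pi(x-z)$, let all components vanish except
$$\mu_1(s,x)=-\mu_2(s,x)=\gamma b^2\phi\Big(\frac{s-t}b\Big)g(x).$$
By (A2) and (A4), $EF^2\le C\gamma^2b^4\varepsilon(t+b)^2$.

For small $\gamma$ both alternatives lie in $\mathcal F(L)$, and both have $\mu_1(t,z)=\gamma b^2$. By (6), either $m(b)b^5\le2$ or $m(b)b^4\varepsilon(t+b)^2\le2$. So one alternative has $\mathrm{KL}\le C\gamma^2\le1/2$ for small $\gamma$. Pinsker's inequality and the two-point bound give risk at least $cb^4$.

Alternative (a) with $b=h$ changes no other component. It therefore gives the lower bound $ch^4$ for the oracle problem. ∎

### 6.3 Proof of Theorem 2

Write $t=t_n$ and
$$W_{ij}=K_h(T_{ij}-t)K_h(Z_{ij1}-z),\qquad \mathbf v_{ij}=\big(1,(T_{ij}-t)/h,(Z_{ij1}-z)/h\big)^\top .$$
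Then $S(y)$ is the first entry of $\hat A^{-1}\Psi(y)$, where
$$\Psi(y)=\frac1{nN}\sum_{i,j}W_{ij}\mathbf v_{ij}y_{ij},\qquad \hat A=\frac1{nN}\sum_{i,j}W_{ij}\mathbf v_{ij}\mathbf v_{ij}^\top .$$
The number $\nu$ of visits of a subject within $h$ of $t$ satisfies $E\nu^2\le C(Nh+N^2h^2)$. Suppose that $E(y_{ij}^2\mid T_{i1},\dots,T_{iN},X_i(0))\le B$. Then Minkowski's inequality gives
$$\frac1{nN^2}E\Big(\sum_jW_{ij}|y_{ij}|\Big)^2\le\frac{CB\,E\nu^2}{nN^2h^3}\le\frac{CB}{h\,m(h)}=CBh^4 .\tag{12}$$
In particular $\hat A-E\hat A=O_p(h^2)$. Since $E\hat A\succeq cI$, we have $\hat A^{-1}=O_p(1)$. Taking $y=\delta$ in (12), together with Taylor's theorem, also gives the oracle error $O_p(h^2)$.

*Sufficiency.* Let $\eta=\zeta_n^{1/7}$ and $b=\eta h$. Since $\zeta_n\ge h$,
$$m(b)\ge\eta h^{-5},\qquad m(b)b^4\ge\eta^5/h\ge1 .$$
So Lemma 2 applies. There are $O(1/\eta)=O(m(b)^{1/4})$ pilots, so all their events $\mathcal E$ hold with probability tending to one. Every covering interval has $t_0\ge(t-h)_+$. Hence $t_0+b\ge\eta(t+h)/3$, and
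$$\varepsilon(t_0+b)\ge\eta\,\varepsilon(t+h)/3 .$$

Fix one half of the sample. Let $R(s,\mathbf z)$ be the error of $\tilde\mu_0+\sum_{k\ge2}\tilde\mu_k$ computed from the other half, multiplied by the indicator of the relevant event $\mathcal E$. It suffices to show that the fixed half contributes $o_p(h^2)$ to $\Psi(R)$.

Given the other half, this contribution is a sum over independent subjects. By (10) and (12), its expected conditional variance is $o(h^4)$. Its conditional mean has norm at most
$$C\iint K_h(s-t)K_h(x-z)\,\big|E\{R(s,\mathbf Z(s))\mid X(0)=x,\ \text{pilots}\}\big|\,ds\,dx .\tag{13}$$
By (A3), the conditional density $q$ of $Z_k(s)$ given $X(0)=x$ has $\|q\|_1=1$ and $\|q\|_2^2\le C/\varepsilon(s)$. Since $\varepsilon(s)\ge\varepsilon(t+h)s/(t+h)$ for $s\le t+h$,
$$\int_0^1K_h(s-t)\varepsilon(s)^{-1/2}\,ds\le C\varepsilon(t+h)^{-1/2}.$$
Apply (9) to each component and then Minkowski's inequality. The root mean square of (13) is at most
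$$C\Big\{b^2+\frac1{\sqrt{m(b)}\;\eta\,\varepsilon(t+h)}\Big\}\le Ch^2\big(\eta^2+\eta^{-3/2}\zeta_n^{1/2}\big)=O(h^2\zeta_n^{2/7}).$$
All these bounds are uniform over $\mathcal F(L)\times\mathcal D$.

*Necessity.* Suppose that $\zeta_n\ge c$ along a subsequence. Then $\varepsilon(t+h)\to0$ along it. Compare $\mu=0$ with alternative (b) for $b=h$. By (11), $\mathrm{KL}\le C\gamma^2/\zeta_n$, so the total variation distance is at most $1/2$ for small $\gamma$.

As functions of the data, the two oracle estimators are
$$S(Y)\qquad\text{and}\qquad S(Y)+\gamma h^2S(g(Z_2)).$$
By (A4), $E|\Psi(g(Z_2)-1)|\le C\{h+\varepsilon(t+h)\}\to0$. Thus $S(g(Z_2))\to1$ in probability under both models. An estimator within $\gamma h^2/4$ of the respective oracle, with probability tending to one under each model, would give a consistent test between them. This contradicts the total variation bound. ∎

### 6.4 Proof of Theorem 3

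Here $nNh^6=1$. Fix $\mathbf c=(c_1,c_2)^\top$, and let $\lambda(f)=c_1\bar f_1+c_2\bar f_2$, with bars defined as for $\mu_k$. For centred $g$ we have $g(z)=\int_0^1g'(x)(x-1\{x>z\})\,dx$. Therefore
$$G_{\mathbf c}:=c_1^2G_{11}-2c_1c_2G_{12}+c_2^2G_{22}=\sup_{\int g=0}\frac{\{c_1g(z_1)-c_2g(z_2)\}^2}{\int ag'^2p}.\tag{14}$$
Put
$$O_{\mathbf c}=\int K^2\sum_k\frac{c_k^2}{p(z_k)},\qquad \tau=\int\kappa^2(u)\Big(O_{\mathbf c}+\frac{G_{\mathbf c}}u\Big)du,$$
so that $\mathbf c^\top\Sigma\mathbf c=\sigma^2\tau/p_T(0)$. For part (i), we show that $hV(\lambda)\to(\beta-\alpha)\tau$.

*Upper bound on $V(\lambda)$.* Work in $L^2(p)$, and let $P_s=e^{s\mathcal L}$. Put $\varphi_k=c_k\{K_h(\cdot-z_k)-1\}/p$, which has mean zero for small $h$. At time $s$, the functional being averaged is $\sum_k\langle\varphi_k,f_k\rangle$. It is unchanged if the $f_k$ are recentred under $p$. After this recentring, write $f_\pm=(f_1\pm f_2)/\sqrt2$ and define $\varphi_\pm$ similarly. Reversibility gives
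$$\|f\|_s^2\ge\langle f_+,(I+P_s)f_+\rangle+\langle f_-,(I-P_s)f_-\rangle .$$
Use $P_s\succeq0$ and $(1-e^{-x})^{-1}\le1+1/x$. The squared dual norm of the functional is then at most
$$\|\varphi_1\|^2+\|\varphi_2\|^2+s^{-1}\langle\varphi_-,(-\mathcal L)^{-1}\varphi_-\rangle .$$
The first two terms sum to $(O_{\mathbf c}+o(1))/h$. Since $\langle g,-\mathcal Lg\rangle=\frac12\int ag'^2p$, the last inner product equals
$$\int_0^1\frac{\{\int_0^x(\varphi_1-\varphi_2)p\}^2}{a(x)p(x)}\,dx .$$
This tends to $G_{\mathbf c}$ by bounded convergence. Cauchy–Schwarz in $u=s/h$ now gives $\limsup hV(\lambda)\le(\beta-\alpha)\tau$.

*Lower bound on $V(\lambda)$.* Take smooth $\psi,\psi_1,\psi_2$ with compact support in $(\alpha,\beta)$, a smooth compactly supported $\chi$, and a smooth centred $g$. With $u=s/h$, consider
$$f(s,x_1,x_2)=\sum_{k=1}^2\psi_k(u)\chi\Big(\frac{x_k-z_k}h\Big)+\psi(u)\{g(x_1)-g(x_2)\}.\tag{15}$$
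The means of the two bumps, which are $O(h)$, are assigned to $f_0$.

All cross terms in $\|f\|_{hu}^2$ are $O(h^{3/2})$, by (A3), (A4) and reversibility. Also $s^{-1}E\{g(X(0))-g(X(s))\}^2\to\int ag'^2p$ as $s\to0$. Hence
$$h^{-1}\int\|f\|_{hu}^2\,du\to\mathcal I=\int\chi^2\sum_kp(z_k)\int\psi_k^2+\int u\psi^2(u)\,du\int ag'^2p,$$
$$\lambda(f)\to\Lambda=\int K\chi\sum_kc_k\int\kappa\psi_k+\{c_1g(z_1)-c_2g(z_2)\}\int\kappa\psi .$$
By Cauchy–Schwarz, density of smooth functions and (14), the supremum of $\Lambda^2/\mathcal I$ over these choices is $\tau$.

Here $\ell\asymp h^{3/2}$. Replacing $f$ by its interpolant in $\mathcal S$ causes a uniform error $O(\ell^2/h^2)=O(h)$, which affects neither limit. Thus $\liminf hV(\lambda)\ge(\beta-\alpha)\tau$.

*Part (i).* We have $EM\sim p_T(0)(\beta-\alpha)h^{-5}$. Lemma 2 gives $\sigma^2\sum\omega_i^2\sim h^4\mathbf c^\top\Sigma\mathbf c$ on $\mathcal E$, with negligible maximal weight and remainder. Moreover $\lambda(\mu^*)-\lambda(\mu)=O(\ell^2)=o(h^2)$. Lyapunov's theorem, applied conditionally on the design, and the Cramér–Wold device prove (i).

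*Part (ii).* Take $\mathbf c=(1,0)^\top$, and allow the time functions in (15) to have any compact support in $(0,\infty)$. The supremum of $\Lambda^2/\mathcal I$ is again $\tau$, now possibly infinite. The submodel $\mu=\vartheta h^2f$, $|\vartheta|\le A$, lies in $\mathcal F(L)$ when $L/A$ is large enough. Its Fisher information tends to $p_T(0)\mathcal I/\sigma^2$.

Apply the van Trees inequality (Gill and Levit (1995)) with the cosine-squared prior on $[-A,A]$. It bounds the limiting normalized risk below by
$$\frac{\Lambda^2}{p_T(0)\mathcal I/\sigma^2+\pi^2/A^2}.$$
Let $L$ and $A$ tend to infinity, and then take the supremum over $f$. ∎

### 6.5 Proof of Theorem 4

Put $u_{ij}=T_{ij}/h$, $\bar K(u)=K(u)/\int_{-u}^1K$ for $u\ge0$, and $\varpi_{ij}=\bar K(u_{ij})/(nNh)$. At $t=0$, ZPW's criterion (their equation (17)) is
$$\sum_{i,j}\varpi_{ij}\int|Y_{ij}-\mathbf v_{ij}(\mathbf z)^\top\theta(\mathbf z)|^2K_h(z_1;Z_{ij1})K_h(z_2;Z_{ij2})\,d\mathbf z .\tag{16}$$
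Here $K_h(\cdot\,;x)$ is $K_h(\cdot-x)$ renormalized to integrate to one on $[0,1]$, and
$$\mathbf v_{ij}(\mathbf z)=\big(1,\ u_{ij},\ (Z_{ij1}-z_1)/h,\ (Z_{ij2}-z_2)/h\big)^\top .$$
The first two entries of $\theta$ are additive functions. The last two are functions of $z_1$ and of $z_2$, respectively.

Split the additive entries into constants and centred components, and let $\|\theta\|^2$ be the sum of the squared $L^2$ norms of all the pieces. The estimator is the $z_1$ component of the first entry. Write $\mathsf e(x)=\exp(2\pi\mathrm ix)$. By linearity, $\Delta$ is the real part of the estimator computed from $Y_{ij}=T_{ij}^2\,\mathsf e(Z_{ij2})$.

*Step 1: coercivity.* The quadratic part of (16) is $\hat Q(\theta)=\int\theta^*\hat{\mathbf M}\theta\,d\mathbf z$, where $\hat{\mathbf M}(\mathbf z)$ is the weighted moment matrix of the $\mathbf v_{ij}(\mathbf z)$. Its entries are averages over subjects of terms bounded by $Ch^{-3}$, with variances at most $Ch^{-3-H}$. Since $n\asymp h^{-6}$, Bernstein's inequality and (A5) give $\sup_{\mathbf z}|\hat{\mathbf M}-E\hat{\mathbf M}|=o_p(1)$.

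Let $|z_1-z_2|\le h^H/8$. For large $n$, the design density is at least $ch^{-H}$ at times in $[h/4,h/2]$ and covariate values within $h/2$ of $\mathbf z$. Hence $E\hat{\mathbf M}(\mathbf z)\succeq ch^{-H}I$ on this strip. Apply Lemma 1 to the first two entries of $\theta$, and integrate the last two directly. With probability tending to one,
$$\|\theta\|\le Ch^{-H}\hat Q(\theta)^{1/2}\quad\text{for all }\theta .\tag{17}$$
In particular, the minimizer $\hat\theta$ exists and is unique.

*Step 2: an approximate solution.* Let $D(t)=B_H(t)+vt^H$. Let $\alpha,\beta$ be the complex linear functions of $u$ that minimize $\int_0^1\bar K(u)E|\rho(u)|^2\,du$, where
$$\rho(u)=u^2-\beta(u)-\alpha(u)\,\mathsf e(-D(hu)).$$
Let $A$ be one plus the largest modulus of their coefficients. Define $\theta^\circ$ by
$$\mathbf v_{ij}(\mathbf z)^\top\theta^\circ(\mathbf z)=h^2\{\alpha(u_{ij})\mathsf e(z_1)+\beta(u_{ij})\mathsf e(z_2)\}.$$
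On the support of the kernels,
$$Y_{ij}-\mathbf v_{ij}^\top\theta^\circ=r_{ij}+O(h^3A),\qquad r_{ij}=h^2\mathsf e(Z_{ij2})\rho_i(u_{ij}).$$

Each $Z_{ijk}$ is uniform and independent of $(T_{ij},D_i(T_{ij}))$, and $\mathsf e(Z_{ij2})=\mathsf e(Z_{ij1})\mathsf e(D_i(T_{ij}))$. The normal equations for $\alpha$ and $\beta$ therefore give
$$E\{\bar K(u_{ij})u_{ij}^l\,r_{ij}F(Z_{ijk})\}=0,\qquad l=0,1,\quad k=1,2,$$
for every bounded $F$. So the sums
$$\sum_{i,j}\varpi_{ij}r_{ij}K_h(z;Z_{ijk})\,\big(1,\ u_{ij},\ (Z_{ijk}-z)/h\big)$$
have mean zero. Since $\int\bar KE|\rho|^2\le\int\bar Ku^4$, their variances are at most $Ch^4/(nh^2)=O(h^8)$, uniformly in $z$.

Test the normal equations of (16) against $\hat\theta-\theta^\circ$. This gives
$$\hat Q(\hat\theta-\theta^\circ)\le O_p(h^4)\,\|\hat\theta-\theta^\circ\|+O_p(h^3A)\,\hat Q(\hat\theta-\theta^\circ)^{1/2}.$$
By (17) and $H<1$, we obtain $\|\hat\theta-\theta^\circ\|=O_p(h^{3-H}A)$. Hence, in $L^2[0,1]$,
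$$\Delta(z)=h^2\,\mathrm{Re}\{\alpha(0)\mathsf e(z)\}+o_p(h^2A).\tag{18}$$

*Step 3: no drift.* For $\gamma\ge0$, let $L_\gamma$ be the least squares linear fit of $u^2$ under the weight $\bar K(u)u^\gamma$. If $v=0$, then $E\,\mathsf e(-D(hu))=\varrho(u):=\exp\{-2\pi^2(hu)^{2H}\}$, and
$$E|\rho|^2=\frac{1+\varrho}2\,|u^2-\beta-\alpha|^2+\frac{1-\varrho}2\,|u^2-\beta+\alpha|^2 .$$
Therefore $\beta+\alpha\to L_0$, $\beta-\alpha\to L_{2H}$ and $A=O(1)$.

The number $-L_\gamma(0)$ is the product of the two zeros of the quadratic orthogonal polynomial $u^2-L_\gamma$. These zeros lie in $(0,1)$. By Markov's theorem, multiplying a weight by a strictly increasing positive function strictly increases the zeros (Szegő (1975), Theorem 6.12.2). Thus $c_0=\{L_0(0)-L_{2H}(0)\}/2>0$, and (18) proves (i).

*Step 4: drift.* Write
$$\beta+\alpha\,\mathsf e(-D)=(\alpha+\beta)+\tilde\alpha\,\Xi,\qquad \tilde\alpha=-2\pi\mathrm ih^H\alpha,\qquad \Xi=\frac{\mathsf e(-D(hu))-1}{-2\pi\mathrm ih^H}.$$
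For each $u$, $D(hu)$ has the law of $h^Hu^HV$ with $V\sim N(v,1)$. In this representation, $\Xi\to u^HV$ in mean square. So the coefficients converge to those of the nonsingular real regression of $u^2$ on $(1,u,u^HV,u^{H+1}V)$ under the weight $\bar K$. In particular $A=O(h^{-H})$.

Eliminating the first two regressors gives $\tilde\alpha(u)\to a_0+a_1u$, where
$$(a_0,a_1)^\top=v\,\Gamma^{-1}(A_0,A_1)^\top,\qquad A_l=\int\bar K\,(u^2-L_0)\,u^{H+l},\qquad \Gamma_{ll'}=\int\bar Ku^{2H+l+l'}+O(v^2).$$

A strictly convex function, minus its chord through the two zeros of $u^2-L_0$, has the same sign as $u^2-L_0$. Since $u^H$ is strictly concave and $u^{H+1}$ is strictly convex, $A_0<0<A_1$. For small $v$ we have $\Gamma_{01}>0$. Therefore
$$a_0=v\,\frac{\Gamma_{11}A_0-\Gamma_{01}A_1}{\det\Gamma}\ne0 .$$
Now (18) proves (ii), with $c_v=-a_0/(2\pi)$. ∎

## Reference

Aronson, D. G. (1967). Bounds for the fundamental solution of a parabolic equation. *Bulletin of the American Mathematical Society*, 73:890–896.

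Buja, A., Hastie, T., and Tibshirani, R. (1989). Linear smoothers and additive models. *The Annals of Statistics*, 17:453–555.

Diggle, P. J., Heagerty, P., Liang, K.-Y., and Zeger, S. L. (2002). *Analysis of Longitudinal Data*, 2nd edition. Oxford University Press.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. arXiv:math/0410354.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Horowitz, J., Klemelä, J., and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli*, 12:271–298.

Hu, L., Huang, T., and You, J. (2020). Unified statistical inference for a novel nonlinear dynamic functional/longitudinal data model. arXiv:2007.01784.

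Jiang, J., Fan, Y., and Fan, J. (2010). Estimation in additive models with highly or nonhighly correlated covariates. *The Annals of Statistics*, 38:1403–1432.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica*, 87:1543–1560.

Mammen, E., Linton, O. B., and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *The Annals of Statistics*, 27:1443–1490.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Wang, L. and Yang, L. (2007). Spline-backfitted kernel smoothing of nonlinear additive autoregression model. *The Annals of Statistics*, 35:2474–2503.

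Zhang, X., Park, B. U., and Wang, J.-L. (2012). Time-varying additive models for longitudinal data. Manuscript of January 4, 2012.
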